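\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Radon}{\mathcal R}
\newcommand{\NR}{\mathcal N}
\newcommand{\Prob}{\mathcal P}
\newcommand{\e}{\mathbf e}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bb}{\mathbf b}
\newcommand{\bA}{\mathbf A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\daff}{d_{\mathrm{aff}}}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\std}{std}

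\title{Recovering Affine Classes from Unordered Normalized Radon-CDT Slices:
Planar Convex Bodies and Non-elliptic Analytic Cartoon Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized Radon cumulative distribution transform (NR-CDT) turns a planar
image into a family of standardized quantile functions, its slices. An affine
transformation merely reorders this family, so features that ignore the order
are affinely invariant. We ask how much is lost with the order and prove two
theorems, neither of which needs a genericity assumption. First, for uniform
measures on planar convex bodies, the unordered set of slices determines the
affine class with H\"older stability, where the constant and the exponent are
absolute. Second, two piecewise constant images with finitely many analytic
edges that share infinitely many slices are affinely equivalent, unless both
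are linear combinations of indicator functions of ellipses. In particular, this
settles the question among pixel images. Both proofs rest on a second-order
differential equation for the slices as a function of the angle. For
inequivalent templates covered by either theorem, a single max-filtered feature
then separates the two classes under arbitrary affine transformations and small
Wasserstein-2 perturbations. Examples show that uniqueness can fail for
combinations of ellipses, for smooth densities, and for convex bodies in
dimension~16.
\end{abstract}

\section{Introduction}

When only a few samples per class are available, an image classifier cannot
learn the relevant invariances, and these have to be built into the features.
The Radon cumulative distribution transform (R-CDT) of Kolouri, Park and
Rohde~\cite{KPR} represents an image by the quantile functions of its
one-dimensional projections and handles translations and isotropic scalings.
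To treat general affine transformations, Beckmann, Beinert and
Bresch~\cite{BBB1,BBB2} standardize each quantile function to mean zero and
variance one. We call the resulting functions the \emph{slices} of the image.
An affine transformation permutes the slices, and the pointwise maximum over
all directions, the max-normalized R-CDT, is therefore invariant.
In~\cite{BBB2}, this feature is shown to be robust in the Wasserstein-$\infty$
distance, and a mean-normalized variant gains Wasserstein-2 robustness at the
price of exact invariance. Further aggregations are studied in~\cite{BBB3}.

The separability theorems for these normalized features assume that the two
templates have different features. They leave open whether different affine
classes can be told apart once the directions are forgotten. Sonis, Bresch and
Kutyniok~\cite{SBK} found inequivalent point clouds with the same
max-normalized R-CDT. They restore injectivity by whitening the image and
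keeping the dependence of the slices on the angle. Without the angles, one
faces a problem of tomography in which the direction, the shift and the scale
of every projection are unknown. Uniqueness for unknown directions was studied
by Goncharov~\cite{Gon}, Basu and Bresler~\cite{BB}, and Lamberg and
Ylinen~\cite{LY}. Their results need only finitely many projections, but they
require that the moments of the object be generic or sufficiently asymmetric.
Symbols, characters and watermarks are often symmetric or nearly so, and then
such conditions fail or become ill-conditioned.

In this work, we answer the question for two large classes of images, with no
condition on their moments or symmetries. Let $\Gamma[\mu]$ be the unordered
set of slices of $\mu$. For piecewise constant images with finitely many
analytic edges, which include all pixel images, Theorem~\ref{thm:cartoon}
states that inequivalent images have only finitely many slices in common,
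unless both are linear combinations of indicator functions of ellipses. For
uniform measures on planar convex bodies $K$ and $L$,
Theorem~\ref{thm:stable} gives
\[
  \dH(\Gamma[K],\Gamma[L]) \le \daff(K,L) \le C\,\dH(\Gamma[K],\Gamma[L])^{\alpha}
\]
with absolute constants $C,\alpha>0$. Here $\dH$ is the Hausdorff distance, and
$\daff$ is the Wasserstein-2 distance after whitening and optimal orthogonal
alignment. The estimate requires no smoothness and does not deteriorate near
symmetric bodies. We are not aware of an earlier stability estimate for unknown
directions that is uniform in this sense. We do not compute $\alpha$, and the
value provided by our proof is small.

The common source of both theorems is that, in the coordinates of the CDT, the
projections of a convex body obey an equation of motion, with the angle as
time. The acceleration is a function of the position, up to one constant
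factor. This severely restricts the ways in which two solutions can run through
the same curve, and it lets us recover the lost angles.

Section~\ref{sec:prelim} collects the notation, and Section~\ref{sec:rcdt}
derives the equation of motion. In Section~\ref{sec:nrcdt}, we prove the two
theorems and deduce linear separability under affine transformations and
Wasserstein-2 perturbations. The examples in Section~\ref{sec:examples} mark
the limits of the results, and Section~\ref{sec:conclusion} lists open
questions.

\section{Preliminaries}\label{sec:prelim}

Let $\Prob_2^*(\R^2)$ be the set of probability measures with finite second
moment that are not supported on a line, and let $\Prob_c^*(\R^2)$ consist of
those with compact support. We write $\e_\theta=(\cos\theta,\sin\theta)$ and
$\e_\theta^\perp=(-\sin\theta,\cos\theta)$. The restricted Radon transform
$\Radon_\theta[\mu]$ is the push-forward of $\mu$ under
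$\x\mapsto\langle\x,\e_\theta\rangle$. As reference measure of the CDT we take
the uniform measure on $(0,1)$. The R-CDT $\widehat\Radon_\theta[\mu]$ is then
the quantile function of $\Radon_\theta[\mu]$. It lies in $H\coloneqq L^2(0,1)$,
whose norm is denoted by $\|\cdot\|$. For $\mu\in\Prob_2^*(\R^2)$, the slices
and their unordered set are
\[
  \NR_\theta[\mu]\coloneqq
  \frac{\widehat\Radon_\theta[\mu]-\mean(\widehat\Radon_\theta[\mu])}
       {\std(\widehat\Radon_\theta[\mu])},
  \qquad
  \Gamma[\mu]\coloneqq\{\NR_\theta[\mu]\mid\theta\in\R\}.
\]
The set $\Gamma[\mu]$ is a compact subset of the unit sphere of $H$.

We call $\mu$ and $\nu$ \emph{affinely equivalent}, in symbols $\mu\sim\nu$, if
$\nu=(\bA\cdot+\y)_\#\mu$ for some $\bA\in\mathrm{GL}(2)$ and $\y\in\R^2$. In
this case, the slice of $\nu$ in direction $\e$ is the slice of $\mu$ in
direction $\bA^\top\e/|\bA^\top\e|$, so that $\Gamma[\mu]=\Gamma[\nu]$;
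see~\cite[\S~4]{BBB2}. A measure is \emph{isotropic} if it has mean zero and
identity covariance, and then $\NR_\theta=\widehat\Radon_\theta$. Every $\mu$
is equivalent to an isotropic measure $\bar\mu$, which is unique up to an
orthogonal map. We set
\[
  \daff(\mu,\nu)\coloneqq\min_{O\in\mathrm O(2)}W_2(\bar\mu,O_\#\bar\nu).
\]
This quantity vanishes exactly if $\mu\sim\nu$, and it dominates the sliced
orbit metric of~\cite{SBK}. Projections do not increase $W_2$, and the product
coupling of two isotropic measures has cost $4$. Hence,
\begin{equation}\label{eq:easy}
  \dH(\Gamma[\mu],\Gamma[\nu])\le\daff(\mu,\nu)\le2,
\end{equation}
where $\dH$ is the Hausdorff distance in $H$. A \emph{convex body} is a compact
convex set with non-empty interior. We denote its area by $|K|$ and, in
expressions like $\Gamma[K]$, identify it with its uniform probability measure.

\section{Radon Cumulative Distribution Transform of Convex Bodies}\label{sec:rcdt}

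Let $K\subset\R^2$ be a convex body carrying a constant density $J>0$. We do
not require $J|K|=1$, since we will also apply the results to small parts of an
image. For $0<t<J|K|$, define $X(t,\theta)$ by
\[
  J\,\bigl|\{\x\in K\mid\langle\x,\e_\theta\rangle\le X(t,\theta)\}\bigr|=t.
\]
The line $\langle\x,\e_\theta\rangle=X(t,\theta)$ meets $K$ in a chord, whose
endpoints we write as
\[
  X(t,\theta)\,\e_\theta+\Bigl(V(t,\theta)\pm\frac{D(t,\theta)}{2J}\Bigr)\e_\theta^\perp,
  \qquad D(t,\theta)>0.
\]
Thus, $V$ locates the midpoint of the chord, and $D$ is the density of the
projection. We also set
\[
  Z(t,\theta)\coloneqq-\int_0^tX(u,\theta)\dd u,
  \qquad a\coloneqq\frac1{12J^2}.
\]
A prime denotes the derivative with respect to the angle. If needed, the body
is indicated by a subscript.

\begin{proposition}\label{prop:motion}
The function $X$ is continuously differentiable with $\partial_tX=1/D$ and
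$X'=V$. For every $t$, the function $Z(t,\cdot)$ is twice continuously
differentiable, and
\begin{equation}\label{eq:motion}
  Z''+Z=aD^3.
\end{equation}
\end{proposition}

\begin{proof}
For a line $\langle\x,\e_\theta\rangle=s$ that meets the interior of $K$, let
$\tau_-<\tau_+$ be the $\e_\theta^\perp$-coordinates of the endpoints of its
chord. By convexity, they are locally Lipschitz in $(s,\theta)$. The mass
$F(s,\theta)$ of the half-plane $\langle\x,\e_\theta\rangle\le s$ has the
continuous derivatives
\[
  \partial_sF=J(\tau_+-\tau_-),\qquad
  \partial_\theta F=-J\int_{\tau_-}^{\tau_+}\tau\dd\tau.
\]
The implicit function theorem for $F(X,\theta)=t$ gives the first assertion.

Now regard $\tau_\pm=V\pm D/(2J)$ as functions of $(t,\theta)$. The locally
Lipschitz maps $(t,\theta)\mapsto X\e_\theta+\tau_\pm\e_\theta^\perp$ take
values in the null set $\partial K$. By the area formula, their Jacobians
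vanish almost everywhere, that is,
\[
  \frac{X+\tau_\pm'}{D}=(V-\tau_\pm)\,\partial_t\tau_\pm
  =\mp\frac D{2J}\,\partial_t\tau_\pm.
\]
Averaging over both signs yields $X+V'=-a\,\partial_t(D^3)$. We integrate from
$t_1$ to $t$ and obtain, as distributions in $\theta$,
\[
  (\partial_\theta^2+1)\bigl(Z(t,\cdot)-Z(t_1,\cdot)\bigr)
  =aD^3(t,\cdot)-aD^3(t_1,\cdot).
\]
As $t_1\to0$, the function $Z(t_1,\cdot)$ tends to zero uniformly. The bounded
function $D(t_1,\theta)$ tends to zero except for the countably many $\theta$
normal to a segment in $\partial K$. Hence, \eqref{eq:motion} holds in the
sense of distributions, and also classically since $Z$ and $D$ are continuous.
\end{proof}

\begin{remark}
For fixed $t$, equation~\eqref{eq:motion} is the classical formula of Bouguer
and Dupin for the metacentric radius of a floating body~\cite{Dup}. Since
$D=-1/\partial_t^2Z$, it is also a closed evolution equation for $Z$, namely
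the Lagrangian form of gas dynamics with cubic pressure law in a harmonic
potential. It is this second reading that we use.
\end{remark}

The following observation will prevent a solution of \eqref{eq:motion} from
staying in a plane. For positive numbers $D_0,D_1,D_2$ and
$\bb=(b_0,b_1,b_2)\in\R^3$, the ratios $z=D_0/D_2$ and $w=D_0/D_1$ satisfy
\begin{equation}\label{eq:cubes}
  b_0z^3w^3+b_1z^3+b_2w^3=\frac{z^3w^3}{D_0^3}\sum_{i=0}^2b_iD_i^3.
\end{equation}
If $1/D_1=p/D_0+q/D_2$, then $w=p+qz$, and the left-hand side becomes
\begin{equation}\label{eq:poly}
  P(z)\coloneqq b_0z^3(p+qz)^3+b_1z^3+b_2(p+qz)^3.
\end{equation}
The coefficients of $z^6$, $z^0$ and $z^3$ in this polynomial are
\begin{equation}\label{eq:coeff}
  b_0q^3,\qquad b_2p^3,\qquad b_1+b_0p^3+b_2q^3.
\end{equation}
In particular, $P$ is not the zero polynomial if $pq\ne0$ and $\bb\ne0$.

\begin{proposition}\label{prop:cap}
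Let $K$ and $L$ be convex bodies with constant densities. Let $\phi$ be real
analytic on an open interval $I$, with $\phi'$ nowhere zero and
$\phi'^2\not\equiv1$. If
\[
  X_K(t,\theta)=X_L(t,\phi(\theta))\qquad\text{for all } 0<t<t_0,\ \theta\in I,
\]
then, for some $\theta_0\in I$, the endpoints of the chords of $K$ with
parameters $(t,\theta_0)$, $0<t<t_0$, lie on a conic.
\end{proposition}

\begin{proof}
Functions without subscript belong to $K$. By assumption,
$Z(t,\theta)=Z_L(t,\phi(\theta))$ and $D(t,\theta)=D_L(t,\phi(\theta))$. The
chain rule and \eqref{eq:motion} for both bodies give
\[
  \Bigl(1-\frac{a_L}{a_K}\phi'^2\Bigr)Z''-\frac{\phi''}{\phi'}Z'
  +\Bigl(1-\frac{a_L}{a_K}\Bigr)\phi'^2Z=0.
\]
If the first coefficient vanished identically, then $\phi'^2=a_K/a_L\ne1$ would
be constant and $Z\equiv0$, which is impossible. After shrinking $I$, the
functions $Z(t,\cdot)$ thus solve one regular linear differential equation of
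second order that does not depend on $t$. Consequently, all functions
$Z(\cdot,\theta)$ and $Z''(\cdot,\theta)$ on $(0,t_0)$ lie in a fixed space of
dimension at most two. It follows that any three of the functions
$D^3(\cdot,\theta)$ are linearly dependent, and so are any three of the
functions $1/D(\cdot,\theta)=-\partial_t^2Z(\cdot,\theta)$.

Suppose that the $D(\cdot,\theta)$ are not all proportional. Then some ratio
$D(t_1,\theta)/D(t_2,\theta)$ is continuous and non-constant in $\theta$, so
three of them, say $D_0,D_1,D_2$, are pairwise non-proportional. We have
$1/D_1=p/D_0+q/D_2$ with $pq\ne0$ and $\sum_ib_iD_i^3=0$ with $\bb\ne0$. By
\eqref{eq:cubes}, the polynomial $P$ vanishes on the range of the continuous,
non-constant function $D_0/D_2$, a contradiction.

Fix $\theta_0\in I$. We have shown that
$X(t,\theta)=u(\theta)X(t,\theta_0)+v(\theta)$, and therefore
$Z(t,\theta)=u(\theta)Z(t,\theta_0)-v(\theta)t$. Since $Z(t,\theta_0)$ and $t$
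are linearly independent functions of $t$, both $u$ and $v$ are of class $C^2$.
At $\theta_0$, we use $s=X(t,\theta_0)$ as variable, so that
$\mathrm dt/\mathrm ds=D$. Differentiating $a_KD^3=(u''+u)Z-(v''+v)t$ and
dividing by $D$, we obtain
\[
  \frac{3a_K}2\,\frac{\mathrm d}{\mathrm ds}D^2=-(u''+u)s-(v''+v).
\]
Hence, $D^2$ is a polynomial of degree at most two in $s$, while $V=u's+v'$.
The endpoints $s\e_{\theta_0}+\tau\e_{\theta_0}^\perp$ lie on the conic
$4J^2(\tau-V)^2=D^2$.
\end{proof}

\section{Unordered Normalized Radon Cumulative Distribution Transform}\label{sec:nrcdt}

We now study what $\Gamma[\mu]$ reveals about $\mu$. As in~\cite{Gon,BB,LY},
the starting point is that the moments of $\Radon_\theta[\mu]$ are polynomials
in $\e_\theta$.

\begin{lemma}\label{lem:match}
Let $\mu,\nu\in\Prob_c^*(\R^2)$ be isotropic, and let
$\Gamma[\mu]\cap\Gamma[\nu]$ be infinite. Then there is a real analytic
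function $\phi$ on an open interval $I$, with $\phi'$ nowhere zero, such that
\begin{equation}\label{eq:match}
  \Radon_\theta[\mu]=\Radon_{\phi(\theta)}[\nu]\qquad\text{for all }\theta\in I.
\end{equation}
If $\phi$ extends analytically to $\R$, then \eqref{eq:match} holds on $\R$. In
particular, $\phi'^2\equiv1$ implies $\mu\sim\nu$.
\end{lemma}

\begin{proof}
Let $M_k(\theta)$ and $N_k(\phi)$ be the $k$th moments of $\Radon_\theta[\mu]$
and $\Radon_\phi[\nu]$. These compactly supported measures agree exactly if
$M_k(\theta)=N_k(\phi)$ for all $k$. The pairs $(\e_\theta,\e_\phi)$ with this
property form a real algebraic set. Its projection onto the first factor is
infinite and semi-algebraic, so it contains an arc. Over this arc, the set has
a semi-algebraic section, which is analytic outside a finite set~\cite{BCR}.
This gives \eqref{eq:match}. If $\phi$ were constant, all $M_k$ would be
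constant and $\Gamma[\mu]$ would be a single point. We may thus shrink $I$ such
that $\phi'$ has no zero. The second assertion follows by analytic continuation
of $M_k=N_k\circ\phi$. If $\phi(\theta)=\pm\theta+\theta_0$, the
Cram\'er--Wold theorem shows that $\nu$ is an orthogonal image of $\mu$.
\end{proof}

\subsection{Cartoon images}

An \emph{arc} is a compact simple curve with a parametrization on $[0,1]$ that
extends analytically, with non-vanishing derivative, to a neighbourhood of
$[0,1]$. A \emph{cartoon} is a probability measure with a compactly supported
density $f$ for which there are finitely many arcs, meeting only in their
endpoints, such that $f$ is constant on every component of the complement of
their union. We discard arcs across which $f$ does not jump. A cartoon is
\emph{elliptic} if $f$ is almost everywhere a finite linear combination of
indicator functions of solid ellipses. Pixel images and, more generally,
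piecewise constant densities on polygonal meshes are non-elliptic cartoons.

Let $\gamma$ be a germ of a regular analytic curve at a point $\bv$, with one
side marked. Two analytic half-branches at $\bv$ either coincide or are
disjoint near $\bv$. Therefore, the jump of $f$ across $\gamma$ is constant on
each of the two half-branches of $\gamma$. Let $j(\gamma)$ be the difference of
these two jumps. We call $\bv$ a \emph{corner} if $j(\gamma)\ne0$ for some germ
$\gamma$ at $\bv$. Every corner is an endpoint of an arc. At an endpoint that
is not a corner, each arc continues analytically into an arc with the same
jump. In this way, the arcs combine to \emph{edges}. These are regular analytic
paths with constant non-zero jump that are closed or run between two, possibly
equal, corners. An edge is either straight or \emph{curved}, in which case its
curvature has finitely many zeros.

\paragraph{Singularities of the projections}
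Let $r(s,\theta)\coloneqq\int f(s\e_\theta+\tau\e_\theta^\perp)\dd\tau$. A point
of an arc with normal $\pm\e_\theta$ is called a \emph{contact point}. It is
classical that contact points cause singularities of $r$, cf.~\cite{RK}. We
also need that the contributions of several arcs to a corner cannot cancel. For
this, we borrow a power sum argument from the converse of Abel's theorem,
cf.~\cite{Wood}.

\begin{lemma}\label{lem:sing}
For every cartoon, there is an open and dense set of angles, called
\emph{admissible}, with the following properties. The function
$r(\cdot,\theta)$ is continuous. It fails to be analytic exactly at the values
$s_0=\langle\x,\e_\theta\rangle$, where $\x$ is a contact point or a corner,
and these finitely many values are distinct. If $\x$ is a corner, then
$r(\cdot,\theta)$ is Lipschitz near $s_0$. If $\x$ is a contact point, then the
curvature at $\x$ is non-zero and, near $(s_0,\theta)$,
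\begin{equation}\label{eq:contact}
  r=A\pm J\ell.
\end{equation}
Here $A$ is analytic, $J$ is the modulus of the jump, and $\ell$ is the length
of the chord cut out of the line by the arc near $\x$. As a function of $s$,
this length vanishes on one side of $s_0$ and has unbounded derivative on the
other.
\end{lemma}

\begin{proof}
First exclude the angles, finitely many modulo $2\pi$, for which an endpoint or
a point of zero curvature is a contact point. On each remaining interval, the
contact points are finite in number and depend analytically on $\theta$. For
contact points and endpoints alike, we have
$\langle\x,\e_\theta\rangle'=\langle\x,\e_\theta^\perp\rangle$. The difference
of the projections of two distinct such points thus has only simple zeros,
which we exclude as well.

Along a line that crosses the arcs transversally, $r=\sum_ij_i\tau_i$, where
$j_i$ is the drop of $f$ at the crossing $\tau=\tau_i$. Each transversal
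crossing in the interior of an arc is analytic in $(s,\theta)$. The two
crossings near a contact point contribute $\pm J\ell$, and $\ell$ grows like a
square root because the curvature is non-zero. This proves \eqref{eq:contact}.

Let $\bv$ be an endpoint, and translate it to the origin. The germs $\gamma$ of
the arcs ending in $\bv$ are graphs $\tau=\tau_\gamma(s,\theta)$ with
$\tau_\gamma(0,\theta)=0$. For $s>0$ and $s<0$, the function $r$ is given by
two functions that are analytic near $s=0$. With the appropriate signs of the
$j(\gamma)$, their difference is $\Delta_1$, where
\[
  \Delta_k\coloneqq\sum_\gamma j(\gamma)\,\tau_\gamma^k.
\]
The total drop of $f$ near $\bv$ is the same for $s>0$ and $s<0$, so
$\Delta_0=0$. Since $\Delta_1(0,\theta)=0$, the function $r(\cdot,\theta)$ is
Lipschitz near $0$. It is analytic there if $\bv$ is not a corner.

Assume that $\Delta_1$ vanishes identically in $(s,\theta)$. The point
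$s\e_\theta+\tau_\gamma\e_\theta^\perp$ stays on a curve, so its Jacobian
vanishes: $s+\partial_\theta\tau_\gamma+\tau_\gamma\partial_s\tau_\gamma=0$.
This implies
\[
  \frac k{k+1}\,\partial_s\Delta_{k+1}=-\partial_\theta\Delta_k-ks\,\Delta_{k-1},
  \qquad k\ge1.
\]
As $\Delta_{k+1}(0,\theta)=0$, all $\Delta_k$ vanish by induction. The
$\tau_\gamma$ are distinct for small $s\ne0$, and the Vandermonde determinant
shows that all $j(\gamma)$ are zero. For a corner, the angles with
$\Delta_1(\cdot,\theta)\equiv0$ are therefore isolated. Excluding them finishes
the proof.
\end{proof}

\paragraph{Affine rigidity}
Let $Q$ be a non-degenerate conic. Restricted to the line
$s\e_\theta+\tau\e_\theta^\perp$, its equation reads $q_2\tau^2+q_1\tau+q_0=0$.
The squared chord length is
\[
  \Lambda_Q(s,\theta)\coloneqq(q_1^2-4q_0q_2)/q_2^2.
\]
This is a polynomial in $s$ whose coefficients are rational in $\e_\theta$.
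Apart from finitely many directions, its zeros are the tangent lines of $Q$.

\begin{lemma}\label{lem:conic}
Let $\mu$ and $\nu$ be cartoons that satisfy \eqref{eq:match} on an open
interval $I$, where $\phi$ is analytic and non-constant with
$\phi'^2\not\equiv1$.
\begin{enumerate}
\item[\rm(a)] For every corner $\bv$ of $\mu$, there is a corner $\bw$ of $\nu$
with $\langle\bv,\e_\theta\rangle=\langle\bw,\e_{\phi(\theta)}\rangle$ on $I$,
and vice versa.
\item[\rm(b)] Every curved edge of $\mu$ that has the normal $\pm\e_\theta$ for
some $\theta\in I$ lies on a non-degenerate conic $Q$. Moreover, there are a
non-degenerate conic $\tilde Q$ and $\lambda>0$ with
$\Lambda_Q(s,\theta)=\lambda\Lambda_{\tilde Q}(s,\phi(\theta))$ for all $s$ and
all $\theta\in I$ for which both sides are defined.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\theta\in I$ good if $\phi'(\theta)\ne0$, if $\theta$ is admissible for
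$\mu$, and if $\phi(\theta)$ is admissible for $\nu$. The good angles are open
and dense in $I$. At a good angle, both projections have the same continuous
density. By Lemma~\ref{lem:sing}, corners are matched with corners and contact
points with contact points. For a given corner $\bv$, one corner $\bw$ is its
partner for uncountably many angles, and analyticity gives~(a). The converse
follows in the same way.

The normal of a curved edge is nowhere locally constant. The edge in (b) thus
has a contact point $\x$ at some good angle. Let $\y$ be the matching contact
point of $\nu$, and compare the two representations \eqref{eq:contact} for
nearby angles. The chord lengths vanish on the same side of the singularity.
The analytic parts agree on this side and hence on both. It follows that,
locally,
\begin{equation}\label{eq:chords}
  J_\x\,\ell_\x(s,\theta)=J_\y\,\ell_\y(s,\phi(\theta)).
\end{equation}
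After reflecting both measures in the origin if necessary, the chords lie on
the side of larger $s$. Let $K$ and $L$ be the convex hulls of short pieces of
the edges around $\x$ and $\y$, with densities $J_\x$ and $J_\y$. Integrating
\eqref{eq:chords} in $s$ gives the assumption of Proposition~\ref{prop:cap} on
a small interval. The same holds with $K$ and $L$ interchanged and $\phi^{-1}$
in place of $\phi$. So a piece of each of the two edges lies on a conic. By
analyticity the whole edge does, and the conic is non-degenerate because the
edge is curved. The last assertion follows by squaring \eqref{eq:chords} and
continuing analytically.
\end{proof}

\begin{theorem}\label{thm:cartoon}
Let $\mu$ and $\nu$ be cartoons such that $\Gamma[\mu]\cap\Gamma[\nu]$ is
infinite. Then $\mu\sim\nu$, or both $\mu$ and $\nu$ are elliptic.
\end{theorem}

\begin{proof}
We may assume that $\mu$ and $\nu$ are isotropic and inequivalent.
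Lemma~\ref{lem:match} provides $\phi$ with $\phi'^2\not\equiv1$.

We first show that there is no corner outside the origin. Otherwise,
Lemma~\ref{lem:conic}(a) yields corners $\bv$ of $\mu$ and $\bw$ of $\nu$, both
non-zero, with
$\langle\bv,\e_\theta\rangle=\langle\bw,\e_{\phi(\theta)}\rangle$.
Interchanging the measures if necessary, we have $k\coloneqq|\bv|/|\bw|\le1$.
We rotate both measures such that $\bv$ and $\bw$ lie on the positive first
axis. Then $\cos\phi(\theta)=k\cos\theta$, and $k<1$ because
$\phi'^2\not\equiv1$. After possibly reflecting $\nu$,
\[
  \phi(\theta)=\arccos(k\cos\theta).
\]
This function is analytic on $\R$, so we may take $I=\R$ by
Lemma~\ref{lem:match}. Since $\phi$ is even, $\mu$ is symmetric about the first
axis. For the same reason, Lemma~\ref{lem:conic}(a) shows that all corners of
$\mu$ lie on this axis.

Choose a germ $\gamma$ at $\bv$ with $j(\gamma)\ne0$ and an edge that leaves
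$\bv$ along $\gamma$. If the edge were straight, it would end in a second
corner and thus lie on the axis, across which the symmetric density does not
jump. So the edge is curved and lies on a conic $Q$ as in
Lemma~\ref{lem:conic}(b). The function $\Lambda_Q$ is even in $\theta$ because
$\phi$ is. Hence, $Q$ and its mirror image have infinitely many common
tangents, which means that they coincide. The reflection therefore maps
$\gamma$ to itself. It swaps the two half-branches, since $Q$ meets the axis in
at most two points, and it preserves the convex side of $\gamma$. By the
symmetry of $\mu$, we obtain the contradiction $j(\gamma)=0$.

Consequently, every edge of $\mu$ ends where it begins. It is curved and, by
Rolle's theorem, has the normal $\pm\e_\theta$ for every $\theta$. By
Lemma~\ref{lem:conic}(b), it lies on a non-degenerate conic. A regular path on
a parabola or hyperbola does not return to its starting point, so the edge is a
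full ellipse. The jump along it is constant. Subtracting the corresponding
multiples of the indicator functions of these ellipses from the density leaves
a compactly supported, piecewise constant function without jumps, which is
zero. Thus, $\mu$ is elliptic, and the same argument applies to $\nu$.
\end{proof}

\subsection{Convex bodies}

For convex bodies, we turn the proof of Proposition~\ref{prop:cap} into an
estimate. Lemma~\ref{lem:match} is of no use for inexact data and will be
replaced by a pigeonhole argument. In this subsection, $C$ and $c$ denote large
and small positive absolute constants, which may change from line to line and
also occur as exponents.

Let $K$ be an isotropic convex body with $J=1/|K|$, so that
$X(\cdot,\theta)=\NR_\theta[K]$. By~\cite[Theorem~4.1]{KLS}, $K$ contains the
disc of radius $\sqrt2$ and lies in the disc of radius $\sqrt8$ around the
origin. Hence, $c\le a\le C$, and $X$, $V$, $D$, $Z$, $Z'$, $Z''$ are bounded
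by $C$. As a function of $s=X$, the density $D$ is concave. Because
$\partial_t(D^2)=2\,\mathrm dD/\mathrm ds$, the function $D^2$ is concave in
$t$. Its supremum is at least $c$, and therefore
\begin{equation}\label{eq:Dbound}
  c\sqrt{\min\{t,1-t\}}\le D(t,\theta)\le C.
\end{equation}
We write $Z(\theta)$ for $Z(\cdot,\theta)\in H$, and likewise for the other
functions. For $0<\kappa\le1/4$, let $T_\kappa\coloneqq[\kappa,1-\kappa]$.

\begin{lemma}\label{lem:interp}
Let $u$ be a linear combination of at most three functions, with coefficients
bounded by an absolute constant. The functions may belong to different
isotropic bodies and angles.
\begin{enumerate}
\item[\rm(a)] If they are of the form $Z(\theta)$ or $Z'(\theta)$, then
$\|\partial_tu\|\le C\|u\|^c$.
\item[\rm(b)] If they are of the form $Z(\theta)$, then
$|\partial_t^2u|\le C\kappa^{-C}\|u\|^c$ on $T_\kappa$.
\item[\rm(c)] If they are of the form $D^3(\theta)$, then
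$|u|\le C\kappa^{-C}\|u\|^c$ on $T_\kappa$.
\end{enumerate}
Moreover, for isotropic convex bodies $K$ and $L$,
\begin{equation}\label{eq:Dholder}
  \|D_K(\theta)-D_L(\phi)\|\le C\,\|Z_K(\theta)-Z_L(\phi)\|^c.
\end{equation}
\end{lemma}

\begin{proof}
For $t\in T_\kappa$, the point $s=X(t,\theta)$ has distance at least $c\kappa$
from the ends of the projection of $K$. The bounded concave functions $\tau_+$
and $-\tau_-$ of $s$ are $C/\kappa$-Lipschitz there. Together with
\eqref{eq:Dbound}, this shows that
\[
  X=-\partial_tZ,\qquad V=-\partial_tZ',\qquad 1/D=-\partial_t^2Z,\qquad D^3
\]
are bounded and Lipschitz on $T_\kappa$ with constant $M=C\kappa^{-C}$. On an
interval of length between $1/2$ and $1$, every function $g$ with $|g|\le M$
satisfies the elementary inequalities
\[
  \|g\|_\infty\le CM^{1/3}\|g\|_{L^2}^{2/3}\quad\text{if }\operatorname{Lip}(g)\le M,
  \qquad
  \|\partial_tg\|_\infty\le CM^{1/2}\|g\|_\infty^{1/2}\quad\text{if }\operatorname{Lip}(\partial_tg)\le M.
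\]
Applying them successively gives (c), (b) and, in case (a), the bound
$|\partial_tu|\le C\kappa^{-C}\|u\|^c$ on $T_\kappa$. In case (a),
$\partial_tu$ is bounded on $(0,1)$, so
$\|\partial_tu\|\le C\kappa^{-C}\|u\|^c+C\sqrt\kappa$. Choosing $\kappa$
proportional to a small power of $\|u\|$ proves (a). Since $D$ is bounded, we
have $|D_K-D_L|\le C|1/D_K-1/D_L|$, and \eqref{eq:Dholder} follows from (b) in
the same way.
\end{proof}

By \eqref{eq:motion} and \eqref{eq:Dholder}, the curve $Z\colon\R\to H$ is
twice continuously differentiable with
\begin{equation}\label{eq:C2}
  \|Z\|+\|Z'\|+\|Z''\|\le C,\qquad
  \|Z''(\theta_1)-Z''(\theta_2)\|\le C|\theta_1-\theta_2|^c.
\end{equation}
Its position and velocity at a single angle determine the body.

\begin{lemma}\label{lem:state}
For isotropic convex bodies $K$ and $L$, all angles $\theta,\phi$ and either
sign,
\[
  \daff(K,L)\le C\bigl(\|Z_K(\theta)-Z_L(\phi)\|+\|Z_K'(\theta)\mp Z_L'(\phi)\|\bigr)^c.
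\]
\end{lemma}

\begin{proof}
Denote the sum in brackets by $\epsilon$. Reflecting $L$ in the line
$\R\e_\phi$ preserves $Z_L(\phi)$ and changes the sign of $Z_L'(\phi)$. After an
orthogonal transformation of $L$, we may thus assume that the upper sign holds
and $\phi=\theta$. The map
\[
  (t,u)\mapsto X(t,\theta)\,\e_\theta+\bigl(V(t,\theta)+u\,|K|\,D(t,\theta)\bigr)\e_\theta^\perp
\]
pushes the uniform measure on $(0,1)\times(-\frac12,\frac12)$ to that on $K$.
Computing the variance in direction $\e_\theta^\perp$, we find
\begin{equation}\label{eq:energy}
  \|V\|^2+\tfrac1{12}|K|^2\,\|D\|^2=1.
\end{equation}
By Lemma~\ref{lem:interp}, the functions $X$, $V$, $D$ of the two bodies differ
by at most $C\epsilon^c$ in $H$. By \eqref{eq:energy} and \eqref{eq:Dbound},
the areas also differ by at most $C\epsilon^c$. The two maps therefore define a
coupling of cost at most $C\epsilon^c$.
\end{proof}

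\paragraph{Non-planarity of the curve of slices}
The next result is the quantitative form of the argument with the
polynomial~\eqref{eq:poly}.

\begin{proposition}\label{prop:nonplanar}
Let $K$ be an isotropic convex body, and let $I$ be a compact interval of
length at most $2\pi$ with
$\delta\coloneqq\diam\{X(\theta)\mid\theta\in I\}>0$. Then there are
$\eta\in[c\delta^C,1]$ and an interval $I'\subset I$ of length $\eta$ such that
\[
  \|b_0Z(\theta)+b_1Z'(\theta)+b_2Z''(\theta)\|\ge\eta\,|\bb|
  \qquad\text{for all }\theta\in I',\ \bb\in\R^3.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: $Z$ and $Z'$ are independent.}
Since $X'=V$ and $\|V\|\le1$ by \eqref{eq:energy}, the length of $I$ is at
least $\delta$, and $\|V(\theta_*)\|\ge\delta/(2\pi)$ for some $\theta_*\in I$.
From $\|X\|=1$ we obtain $\langle X,V\rangle=0$ and, by
Lemma~\ref{lem:interp}(a), $\|Z\|\ge c$. The number $\lambda$ minimizing
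$\|Z'-\lambda Z\|$ is thus bounded. At $\theta_*$,
Lemma~\ref{lem:interp}(a) gives
\[
  \frac\delta{2\pi}\le\|V-\lambda X\|\le C\|Z'-\lambda Z\|^c.
\]
Hence, the smallest singular value of $(Z,Z')\colon\R^2\to H$ at $\theta_*$ is
at least $2\sigma$, where $\sigma=c\delta^C\le\min\{\delta,1\}$. Let
$h=c_1\sigma$ with a small absolute constant $c_1$. We choose an interval
$I_0=[\theta_0,\theta_2]\subset I$ of length $2h$ that contains $\theta_*$, and
denote its midpoint by $\theta_1$. By \eqref{eq:C2}, the smallest singular value
is at least $\sigma$ on $I_0$. We set
\[
  \Pi(\theta)\coloneqq\operatorname{span}\{Z(\theta),Z'(\theta)\},\qquad
  \omega\coloneqq\max_{\theta\in I_0}\dist(Z''(\theta),\Pi(\theta)).
\]
It suffices to prove $\omega\ge c\sigma^C$. Indeed, where the maximum is
attained, the bounded vectors $Z,Z',Z''$ span a volume of at least
$\sigma^2\omega$. Their smallest singular value is then at least $c\delta^C$,
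and by \eqref{eq:C2} such a bound persists on a subinterval of $I$ of length
$c\delta^C$. In what follows, we may assume $\omega\le h^2$. A subscript $i$
indicates evaluation at $\theta_i$.

\emph{Step 2: two approximate linear relations.}
On $I_0$, the projection of $Z''$ onto $\Pi(\theta)$ is a combination of $Z$
and $Z'$ with coefficients at most $C/\sigma$. Let $y(\theta)$ be the component
of $Z(\theta)$ orthogonal to the fixed plane $\Pi(\theta_0)$. Then
\[
  y(\theta_0)=y'(\theta_0)=0,\qquad
  \|y''\|\le C\sigma^{-1}(\|y\|+\|y'\|)+\omega.
\]
Since $2h\le\sigma$, Gronwall's inequality gives
$\|y\|+\|y'\|\le C\sigma\omega$ and $\|y''\|\le C\omega$ on $I_0$. In view of
\eqref{eq:motion}, all $Z_i$ and $D_i^3$ lie within $C\omega$ of
$\Pi(\theta_0)$. So there are unit vectors $\mathbf m,\bb\in\R^3$ with
\begin{equation}\label{eq:rel1}
  \Bigl\|\sum_{i=0}^2m_iZ_i\Bigr\|\le C\omega,\qquad
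  \Bigl\|\sum_{i=0}^2b_iD_i^3\Bigr\|\le C\omega.
\end{equation}
By Taylor's formula, the first sum equals
$(m_0+m_1+m_2)Z_1+h(m_2-m_0)Z_1'$ up to an error $Ch^2$. Therefore,
\[
  |m_0+m_1+m_2|+h\,|m_2-m_0|\le Ch^2/\sigma=Cc_1h,
\]
where $C$ does not depend on $c_1$. For small $c_1$, the vector $\mathbf m$ is
close to $\pm(1,-2,1)/\sqrt6$, and we obtain
\begin{equation}\label{eq:rel2}
  \|Z_1-pZ_0-qZ_2\|\le C\omega\qquad\text{with }p,q\in[\tfrac14,1].
\end{equation}

\emph{Step 3: the ratio $z=D_0/D_2$ varies.}
Let $\zeta$ be the length of the interval $z(T_\kappa)$, and let
$z_*=z(\frac12)\le C$. We have
\[
  \partial_t(X_2-z_*X_0)=\frac1{D_2}-\frac{z_*}{D_0}=\frac{z-z_*}{D_0}.
\]
By \eqref{eq:Dbound}, the integral of its modulus is at most $C\zeta$ over
$T_\kappa$ and at most $C\sqrt\kappa$ over the rest of $(0,1)$. As $X_0$ and
$X_2$ have mean zero, $\|X_2-z_*X_0\|\le C(\zeta+\sqrt\kappa)$. As they have
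norm one, the same bound holds for $|z_*-1|$. For small $c_1$, it follows that
\[
  C(\zeta+\sqrt\kappa)\ge\|X_2-X_0\|\ge\|Z_2-Z_0\|\ge2h\sigma-Ch^2\ge c_1\sigma^2.
\]
We now fix $c_1$ and then $\kappa=c_2\sigma^4$ with a sufficiently small
absolute constant $c_2$. This gives $\zeta\ge c\sigma^2$.

\emph{Step 4: conclusion.}
By Lemma~\ref{lem:interp}(b) and (c), the estimates \eqref{eq:rel2} and
\eqref{eq:rel1} imply
\[
  \Bigl|\frac1{D_1}-\frac p{D_0}-\frac q{D_2}\Bigr|
  +\Bigl|\sum_{i=0}^2b_iD_i^3\Bigr|\le C\sigma^{-C}\omega^c
  \qquad\text{on }T_\kappa.
\]
On $T_\kappa$, all $D_i$ lie between $c\sigma^2$ and $C$. Hence,
$w=D_0/D_1$ satisfies $|w-p-qz|\le C\sigma^{-C}\omega^c$, and
\eqref{eq:cubes} shows that $|P|\le C\sigma^{-C}\omega^c$ on $z(T_\kappa)$.
This interval has length at least $c\sigma^2$ and lies in $[0,C\sigma^{-2}]$.
Lagrange interpolation at seven equispaced points in it bounds every
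coefficient of $P$ by $C\sigma^{-C}\omega^c$. On the other hand, one of the
coefficients \eqref{eq:coeff} has modulus at least $c$, since $|\bb|=1$ and
$p,q\in[\frac14,1]$. Thus, $\omega\ge c\sigma^C$.
\end{proof}

\paragraph{Stability in Wasserstein space}
Closeness of the unordered sets provides no regular correspondence between the
angles. Nevertheless, there is one pair of angles at which the two curves
nearly agree to second order.

\begin{lemma}\label{lem:jets}
Let $Z,Y\colon\R\to H$ be $2\pi$-periodic curves that satisfy \eqref{eq:C2}.
On an interval $I'$ of length $\eta\le1$, let $\|Z'(\theta)\|\ge\eta$ and
$\dist(Z(\theta),Y(\R))\le\epsilon$, where $0<\epsilon\le c\eta^C$. Then there
are $\theta\in I'$ and $\phi,\lambda,\xi\in\R$ with
$\|Y(\phi)-Z(\theta)\|\le\epsilon$ and
\[
  \|Y'(\phi)-\lambda Z'(\theta)\|
  +\|Y''(\phi)-\lambda^2Z''(\theta)-2\xi Z'(\theta)\|\le C\eta^{-C}\epsilon^c.
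\]
\end{lemma}

\begin{proof}
We write $\approx$ for equality up to an error $C\eta^{-C}\epsilon^c$. On a
subinterval of $I'$ of length $c\eta$, we have
$\|Z(\theta)-Z(\tilde\theta)\|\ge\frac\eta2|\theta-\tilde\theta|$. Let
$n=\lceil\epsilon^{-1/3}\rceil$, and take $2n+1$ equispaced angles $\theta$
spanning this subinterval. For each of them, choose $\phi\in[0,2\pi)$ with
$\|Y(\phi)-Z(\theta)\|\le\epsilon$. Three of the chosen $\phi$ lie in an
interval of length $2\pi/n$. We denote the corresponding pairs by
$(\theta_i,\phi_i)$, $i=0,1,2$. For $i\ne j$, we have
$\|Z(\theta_i)-Z(\theta_j)\|\ge c\eta^2/n\ge4\epsilon$, and thus
\[
  \tfrac\eta4|\theta_i-\theta_j|\le\tfrac12\|Z(\theta_i)-Z(\theta_j)\|
  \le\|Y(\phi_i)-Y(\phi_j)\|\le C|\phi_i-\phi_j|.
\]
With $\lambda_{ij}\coloneqq(\theta_i-\theta_j)/(\phi_i-\phi_j)$, this gives
\[
  \frac{c\eta^2}n\le|\phi_i-\phi_j|\le\frac{2\pi}n,\qquad
  |\lambda_{ij}|\le\frac C\eta,\qquad
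  |\theta_i-\theta_j|\le\frac C{\eta n}.
\]
Replacing the values $Y(\phi_i)$ by $Z(\theta_i)$ changes their first and
second divided differences in the nodes $\phi_i$ by at most
$C\epsilon n^2\eta^{-4}\approx0$. We express $Z(\theta_i)$ by Newton's
interpolation formula in the nodes $\theta_i$ and obtain
\[
  Y[\phi_i,\phi_j]\approx\lambda_{ij}Z[\theta_i,\theta_j],\qquad
  Y[\phi_0,\phi_1,\phi_2]\approx
  \lambda_{02}\lambda_{12}Z[\theta_0,\theta_1,\theta_2]+\xi Z[\theta_0,\theta_1],
\]
where $\xi$ is the second divided difference of the values $\theta_i$ in the
nodes $\phi_i$. A first divided difference of a curve is an average of its
derivative between the nodes, and a second one is half an average of its second
derivative. In particular, they are bounded, and
$\|Z[\theta_0,\theta_1]\|\ge\eta/2$ yields $|\xi|\le C\eta^{-C}$. By
\eqref{eq:C2}, we may now replace the averages by the values at $\theta_0$ and
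$\phi_0$:
\[
  Y'(\phi_0)\approx\lambda_{ij}Z'(\theta_0),\qquad
  Y''(\phi_0)\approx\lambda_{02}\lambda_{12}Z''(\theta_0)+2\xi Z'(\theta_0).
\]
Since $\|Z'(\theta_0)\|\ge\eta$, the first relation shows
$\lambda_{ij}\approx\lambda\coloneqq\lambda_{01}$ for all pairs, and the
assertion follows.
\end{proof}

\begin{theorem}\label{thm:stable}
There are absolute constants $C,\alpha>0$ such that the following holds for all
convex bodies $K,L\subset\R^2$.
\begin{enumerate}
\item[\rm(a)] Let $I$ be a compact interval with
$\delta\coloneqq\diam\{\NR_\theta[K]\mid\theta\in I\}>0$. If
$\dist(\NR_\theta[K],\Gamma[L])\le\epsilon$ for all $\theta\in I$, then
\[
  \daff(K,L)\le C\,\epsilon^\alpha/\delta.
\]
\item[\rm(b)] We have
\[
  \dH(\Gamma[K],\Gamma[L])\le\daff(K,L)\le C\,\dH(\Gamma[K],\Gamma[L])^\alpha.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Affine transformations map arcs of directions to arcs of directions. We may
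therefore assume that $K$ and $L$ are isotropic and that $I$ has length at most
$2\pi$. As $\daff$ and $\delta$ are at most $2$, it suffices to consider
$0<\epsilon\le1$; the case $\epsilon=0$ follows in the limit. Let $Z=Z_K$ and
$Y=Z_L$, and note that $\|Z(\theta)-Y(\phi)\|\le\|X_K(\theta)-X_L(\phi)\|$.

For (a), we show
\begin{equation}\label{eq:goal}
  \daff(K,L)\le C\delta^{-C}\epsilon^c.
\end{equation}
Take $\eta$ and $I'$ from Proposition~\ref{prop:nonplanar}. If the smallness
condition on $\epsilon$ in Lemma~\ref{lem:jets} fails, then \eqref{eq:goal}
follows from \eqref{eq:easy}. Otherwise, let $\theta,\phi,\lambda,\xi$ be given
by that lemma, and write $\approx$ as in its proof. At these angles,
\eqref{eq:motion} and \eqref{eq:Dholder} give
\[
  Y''=a_LD_L^3-Y\approx a_LD_K^3-Z=\frac{a_L}{a_K}(Z''+Z)-Z.
\]
Comparing with Lemma~\ref{lem:jets}, we obtain
\[
  \Bigl(\frac{a_L}{a_K}-1\Bigr)Z-2\xi Z'
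  +\Bigl(\frac{a_L}{a_K}-\lambda^2\Bigr)Z''\approx0.
\]
By Proposition~\ref{prop:nonplanar}, all three coefficients are $\approx0$.
Hence, $\lambda\approx\pm1$ and $Y'(\phi)\approx\pm Z'(\theta)$.
Lemma~\ref{lem:state} now yields \eqref{eq:goal}. Because $\daff\le2$, we have
$\daff\le2(\daff/2)^{1/N}$ for every $N\ge1$. Taking for $N$ the exponent of
$1/\delta$ in \eqref{eq:goal} proves (a) with some exponent $\alpha_0>0$.

In (b), the first inequality is \eqref{eq:easy}. For the second, let
$\dH(\Gamma[K],\Gamma[L])\le\epsilon$ and $\delta=\diam\Gamma[K]$. If
$\delta\ge\epsilon^{\alpha_0/2}$, then (a) gives
$\daff(K,L)\le C\epsilon^{\alpha_0/2}$. Otherwise, we use that
$h\|Z'\|\le\delta+Ch^2$ for all $h>0$ by Taylor's formula, so that
$\|Z'\|\le C\sqrt\delta$ at every angle. In the same way,
$\|Y'\|\le C\sqrt{\delta+2\epsilon}$. Applying Lemma~\ref{lem:state} to any
pair of angles with $\|Z(\theta)-Y(\phi)\|\le\epsilon$ gives
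$\daff(K,L)\le C(\delta+\epsilon)^c\le C\epsilon^c$. We let $\alpha$ be the
smallest of the exponents obtained.
\end{proof}

\begin{remark}
Part (a) is a limited-angle estimate. Only the slices of $K$ from one arc of
directions enter, and neither this arc nor the matching directions of $L$ need
to be known.
\end{remark}

\subsection{Max-filtered R-CDT}

To turn $\Gamma[\mu]$ into a feature vector, we test the slices against a
filter before maximizing over the directions. This follows the idea of max
filtering in~\cite{CIMP}. For $\mu\in\Prob_2^*(\R^2)$, we define the
\emph{max-filtered R-CDT} as the bounded function
\[
  \NR_{\mathrm f}[\mu](\psi)\coloneqq\max_{\theta}\,\langle\NR_\theta[\mu],\psi\rangle,
  \qquad\psi\in H,\ \|\psi\|=1.
\]
It is exactly invariant under affine transformations and requires no whitening.
Formally, the max-normalized R-CDT corresponds to Dirac filters. Since all
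slices have norm one,
\begin{equation}\label{eq:filter}
  \NR_{\mathrm f}[\mu](\psi)=1-\tfrac12\dist(\psi,\Gamma[\mu])^2,
\end{equation}
so $\NR_{\mathrm f}[\mu]$ and $\Gamma[\mu]$ carry the same information.

\paragraph{Linear separability of perturbed classes}
We obtain a separation guarantee that allows all affine transformations
together with perturbations in $W_2$. Its assumptions concern the templates
rather than their features.

\begin{theorem}\label{thm:sep}
Let $\mu_0,\nu_0\in\Prob_c^*(\R^2)$ with $\mu_0\not\sim\nu_0$, and let
$\sigma_0>0$ be the smallest standard deviation of a projection of $\mu_0$ or
$\nu_0$. Consider the class
\[
  \mathbb F=\{(\bA\cdot+\y)_\#\mu\mid\bA\in\mathrm{GL}(2),\ \y\in\R^2,\
  W_2(\mu,\mu_0)\le\epsilon\}
\]
and the class $\mathbb G$ generated in the same way by $\nu_0$. If
$\psi\in\Gamma[\mu_0]$ has distance $\beta>0$ from $\Gamma[\nu_0]$ and
$\epsilon<\sigma_0\beta/8$, then
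\[
  \NR_{\mathrm f}[\mu](\psi)>1-\beta^2/8>\NR_{\mathrm f}[\nu](\psi)
  \qquad\text{for all }\mu\in\mathbb F,\ \nu\in\mathbb G.
\]
Such a filter exists in each of the following cases.
\begin{enumerate}
\item[\rm(a)] Both templates are cartoons, and $\mu_0$ is not elliptic. Then
$\psi=\NR_\theta[\mu_0]$ has $\beta>0$ for all but finitely many
$\theta\in[0,2\pi)$.
\item[\rm(b)] Both templates are uniform measures on convex bodies. Then, after
possibly interchanging them, some $\psi\in\Gamma[\mu_0]$ has
$\beta\ge(\daff(\mu_0,\nu_0)/C)^{1/\alpha}$, with $C$ and $\alpha$ from
Theorem~\ref{thm:stable}.
\end{enumerate}
\end{theorem}

\begin{proof}
It is shown in~\cite[\S~4.2]{BBB2} that $W_2(\mu,\mu_0)\le\epsilon<\sigma_0/2$
implies $\mu\in\Prob_2^*(\R^2)$ and
$\|\NR_\theta[\mu]-\NR_\theta[\mu_0]\|\le4\epsilon/\sigma_0$ for all $\theta$.
This applies here because $\beta\le2$. By affine invariance,
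$\dH(\Gamma[\mu],\Gamma[\mu_0])<\beta/2$ for all $\mu\in\mathbb F$, and likewise
for $\mathbb G$. Hence,
$\dist(\psi,\Gamma[\mu])<\beta/2<\dist(\psi,\Gamma[\nu])$, and
\eqref{eq:filter} gives the separation.

In case (a), $\Gamma[\mu_0]\cap\Gamma[\nu_0]$ is finite by
Theorem~\ref{thm:cartoon}. The isotropic measure $\bar\mu_0$ is not rotation
invariant, since otherwise its edges would be circles and it would be elliptic.
Some moment of $\Radon_\theta[\bar\mu_0]$ is therefore a non-constant
trigonometric polynomial, and every slice occurs for only finitely many
directions. In case (b), we choose $\psi$ as a point at which the Hausdorff
distance is attained and apply Theorem~\ref{thm:stable}(b).
\end{proof}

For finitely many pairwise inequivalent pixel images, one projection per
template thus suffices to identify all affine classes. Its direction need not
be known and only has to avoid a finite set.

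\section{Examples}\label{sec:examples}

The first example shows that the filters in Theorem~\ref{thm:sep} cannot be
replaced by the pointwise maximum, even for smooth convex bodies. It
complements the example with point clouds in~\cite{SBK}.

\begin{example}[Pointwise maxima]
For $\lambda\in\{0,\frac12\}$, let $K_\lambda$ have the radial function
$R_\lambda$ defined by
\[
  R_\lambda\bigl(\tfrac13(u+\lambda\cos u)\bigr)=1+\epsilon\cos u,\qquad u\in\R.
\]
For small $\epsilon>0$, both bodies are smooth and convex. The two radial
functions have period $2\pi/3$, one maximum and one minimum per period, and the
same distribution. The bodies are therefore centred and have the same area and
the same scalar covariance, so an affine equivalence would be orthogonal. The
components of $\{R_\lambda>1+\epsilon\cos u\}$ have the midpoints
$\frac\lambda3\cos u$ modulo $2\pi/3$. Hence, only $K_0$ has a mirror symmetry,
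and $K_0\not\sim K_{1/2}$.

By Proposition~\ref{prop:motion}, $\max_\theta X(t,\theta)$ is attained at a
chord with $V=0$. These are the chords whose endpoints have the same distance
$\varrho$ from the origin. If the part cut off contains the boundary points
with polar angle in $[\varphi_1,\varphi_2]$, then
\[
  X=-\varrho\cos\frac{\varphi_2-\varphi_1}2,\qquad
  t\,|K_\lambda|=\frac12\int_{\varphi_1}^{\varphi_2}R_\lambda^2\dd\varphi
  -\frac{\varrho^2}2\sin(\varphi_2-\varphi_1).
\]
The interval $[\varphi_1,\varphi_2]$ is made up of consecutive components of
$\{R_\lambda>\varrho\}$ and $\{R_\lambda<\varrho\}$. Their lengths and the
integrals of $R_\lambda^2$ over them do not depend on $\lambda$. So the same
pairs $(t,X)$ occur for both bodies, and their max-normalized R-CDTs coincide.
\end{example}

The next two examples concern the assumptions of Theorem~\ref{thm:cartoon}.

\begin{example}[Elliptic cartoons]
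Let $\mu_q$ be the uniform measure on the centred ellipse with support function
$\sqrt{q(\theta)}$. Its projections are the semicircle laws of radius
$\sqrt{q(\theta)}$. Consider $\frac12(\mu_{1+p}+\mu_{1-p})$ for
$p=\frac12\cos2\theta$ and for $p=\frac12\cos^2\theta$. In both cases, the
projections are exactly the equal mixtures of two semicircle laws with squared
radii $1\pm x$, where $0\le x\le\frac12$. The two cartoons thus have the same
set of slices. They are not equivalent, since the boundaries of the ellipses
meet in four points in the first case and in two points in the second.
\end{example}

\begin{example}[Smooth densities]
Let $f_0$ be a smooth, radial, isotropic density with compact support, and let
$\chi$ be a smooth radial function with integral one and support in
$\{f_0>0\}$. For a cubic form $p$ and small $\epsilon>0$, the function
$f_0+\epsilon\,p(\partial)\chi$ is an isotropic density. Its projections are
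$r_0+\epsilon\,p(\e_\theta)\,\partial_s^3r_1$, where $r_0$ and $r_1$ are the
projections of $f_0$ and $\chi$. The forms $x_1^3$ and $x_1^3-3x_1x_2^2$ both
map the unit circle onto $[-1,1]$, so they give the same set of slices. The
third moment in direction $\e$ is $-6\epsilon\,p(\e)$, and no orthogonal map
relates the two forms. The densities are therefore inequivalent.
\end{example}

Finally, Theorem~\ref{thm:stable} does not extend to all dimensions, where the
slices are defined in the same way~\cite{BBB3}.

\begin{example}[Convex bodies in dimension 16]
Ferus, Karcher and M\"unzner~\cite{FKM} construct two incongruent isoparametric
families with multiplicities $(4,3)$. These are given by quartic forms
$F_1,F_2$ on $\R^{16}$ that are not related by an orthogonal map, map the unit
sphere onto $[-1,1]$, and both satisfy
\[
  |\nabla F|^2=16|\x|^6,\qquad\Delta F=-8|\x|^2.
\]
By these equations and Euler's identity, the Laplacian acts on polynomials in
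$|\x|^2$ and $F$ by rules that are the same for $F_1$ and $F_2$. For a standard
Gaussian vector $\x$, we have
\[
  \mathbb E\bigl[F(\x)^j\exp\langle\x,\y\rangle\bigr]
  =\exp(|\y|^2/2)\,\bigl(\exp(\Delta/2)F^j\bigr)(\y).
\]
Comparing the parts of degree $k$ in $\y$ shows that the integral of
$F(\x)^j\langle\x,\y\rangle^k$ over the unit sphere is one and the same
polynomial in $|\y|^2$ and $F(\y)$ for both forms. For $k\le2$, it does not
involve $F(\y)$.

For small $\epsilon>0$, the bodies $K_i=\{|\x|^4+\epsilon F_i(\x)\le1\}$ are
convex, and
\[
  \int_{K_i}\langle\x,\e\rangle^k\dd\x
  =\frac1{k+16}\int_{|\x|=1}\bigl(1+\epsilon F_i(\x)\bigr)^{-(k+16)/4}
  \langle\x,\e\rangle^k\dd\x.
\]
Expanding in powers of $\epsilon$, we see that the projection of $K_i$ in the
unit direction $\e$ depends only on $F_i(\e)$, in the same way for $i=1,2$.
Hence, $\Gamma[K_1]=\Gamma[K_2]$. Both bodies are centred and have the same
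scalar covariance. An affine equivalence would thus be an orthogonal map
relating $F_1$ and $F_2$, so $K_1\not\sim K_2$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Forgetting the directions of the NR-CDT loses nothing beyond the affine
transformation among non-elliptic cartoons and among planar convex bodies. For
the latter, the affine class is recovered with uniform H\"older stability.
Within these classes, the ambiguities of the max-normalized R-CDT stem from the
pointwise maximum alone, and filtering before maximizing removes them.

Several questions remain open. We do not know the best exponent in
Theorem~\ref{thm:stable}. For non-convex cartoons, our result is qualitative
and gives no lower bound on the margin $\beta$ in Theorem~\ref{thm:sep}(a). For
convex bodies, we do not know the first dimension in which uniqueness fails;
dimension three would be the relevant case for shape recognition. Lastly, the
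max-filtered R-CDT has yet to be tested numerically.

\end{document}
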